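# The Exact Sparsity Limit of Diagonally Certified Sparse-Feedback Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex parameterization of sparse-feedback linear-quadratic (LQ) control makes the Lyapunov matrix diagonal and then penalizes the number of communication links. This paper determines how many links can survive every penalty, and the results come in three parts. First, for plants with $n$ states, $m\le n$ inputs, a known input matrix and a convex-bounded state matrix, the worst case is exactly $mn-m(m+1)/2+1$. For completely known plants with $n$ states it is exactly $n(n-1)/2+1$, although $2n-1$ links always suffice for stabilization. If the input matrix is uncertain, all $mn$ links can be necessary. Second, order $n^2$ links are necessary for Gaussian plants with overwhelming probability, even if any other sparse Lyapunov matrix is allowed. Third, the quadratic lower bound persists on plants whose centralized LQ-optimal gain has a single link per actuator.

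## 1 Introduction

Each nonzero entry of a feedback gain is a communication link from a sensor to an actuator. Sparse-feedback LQ control trades the number of links against the $\mathcal H_2$ cost. Feng, Ni and Zhang [1] write the gain as $K=W_2^\top W_1^{-1}$ and require the Lyapunov matrix $W_1$ to be diagonal. The feasible set is then convex, and $K$ has the same support as $W_2^\top$. They give algorithms for three penalties on $W_2$ and recommend a large penalty weight when a very sparse gain is wanted.

In their first experiment the number of links stops decreasing once the weight is large. Any such plateau is bounded below by a quantity that depends on neither the penalty nor the algorithm, namely the least number of links on the feasible set. This paper asks: *how many links can the diagonal Lyapunov matrix force?*

### 1.1 Related Works

**1) Diagonal certificates in distributed LQ control.** The block-diagonal parameterization goes back to Geromel, Bernussou and Peres [2]. It is extended to other prescribed topologies in [4] and used with group-sparsity penalties in [5], whereas [7] penalizes $K$ directly. Its conservatism is known qualitatively. Zheng et al. [3] show that it can be infeasible for a plant that admits a decentralized stabilizer. They give sufficient conditions for feasibility and leave the size of the cost gap open. A related example appears in [6]. These results concern a prescribed topology. We know of no earlier worst-case bound on the number of links that the certificate forces when the topology is free.

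**2) Stabilization with few links.** Heymann's lemma [8] reduces multi-input stabilization to the single-input case. The Fisher–Fuller theorem [9] stabilizes a square matrix by a diagonal factor. Both lead to gains with $O(n)$ links, and neither provides a diagonal certificate. They serve as benchmarks below.

**3) Sparse sums of matrices.** A sum of positive semidefinite matrices of order $n$ can be approximated by reweighting $O(n)$ of its terms [11, 12]. Such approximation can fail without positivity [13]. A link contributes an indefinite matrix of rank two to the Lyapunov inequality. Moreover, no particular matrix has to be approximated here: a lower bound must exclude every positive definite combination, however ill-conditioned.

### 1.2 Contributions

Let
$$N(n,m)=m(n-m)+\frac{m(m-1)}2+1=mn-\frac{m(m+1)}2+1 .$$

**1)** If the input matrix is known and the parameterization is feasible, it contains a gain with at most $N(n,m)$ links (Theorem 1). The proof is constructive.

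**2)** This bound is attained for all $m\le n$ (Theorem 2). Completely known plants attain it when $m=n$ and come within one link of it when $m<n$. With an uncertain input matrix, every certified gain can be completely dense (Proposition 2).

**3)** For Gaussian plants, every solution of the Lyapunov inequality has order $n^2$ nonzero entries with overwhelming probability (Theorem 3). No bound on the gain, the cost or the condition number is assumed.

**4)** The worst case $n(n-1)/2+1$ occurs on a plant whose LQ-optimal gain is diagonal (Proposition 3). A quadratic lower bound also holds for well-conditioned plants with identity weights whose LQ-optimal gain has $n/2$ links (Theorem 4).

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_0$ for the number of nonzero entries. A real square matrix $X$ is *accretive* if $x^\top Xx>0$ for all $x\ne0$. This property passes to principal submatrices and to $S^\top XS$ for invertible $S$. An accretive matrix has positive principal minors and satisfies
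$$|u^\top Xv+v^\top Xu|\le 2\sqrt{(u^\top Xu)(v^\top Xv)}. \tag{1}$$
We use Finsler's lemma in the following form. If a quadratic form $q$ is positive definite on the null space of a positive semidefinite form $q_0$, then $q+\rho q_0$ is positive definite for all large $\rho$.

Section 2 formulates the question. Sections 3 and 4 prove the matching upper and lower bounds, and Section 5 treats random plants. Section 6 compares certified gains with optimal distributed controllers, and Section 7 gives examples.

## 2 Sparse-Feedback LQ Formulation

Consider the system
$$\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du,\qquad u=-Kx,$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$.

**Assumption 1.** $C^\top D=0$, $D^\top D\succ0$ and $B_1B_1^\top\succ0$.

**Assumption 2.** The pair $(A,B_2)$ lies in the convex hull of given vertices $(A_i,B_{2,i})$, $i=1,\dots,M$.

The input matrix is *known* if all $B_{2,i}$ coincide, and the plant is *known* if $M=1$. For a known plant, let $J(K)$ be the squared $\mathcal H_2$ norm from $w$ to $z$. The sparse-feedback LQ problem is
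$$\min_{K\text{ stabilizing}}\ J(K)+\gamma\|K\|_0 . \tag{2}$$
With $R=\mathrm{diag}(C^\top C,D^\top D)$ and $P=W_2^\top$, its parameterization in [1] is
$$\begin{aligned}
\min_W\quad&\langle R,W\rangle+\gamma\|P\|_0\\
\text{s.t.}\quad&W=\begin{bmatrix}W_1&P^\top\\P&W_3\end{bmatrix}\succeq0,\qquad W_1\succ0\text{ diagonal},\\
&(A_iW_1-B_{2,i}P)+(A_iW_1-B_{2,i}P)^\top+B_1B_1^\top\preceq0\quad\forall i.
\end{aligned}\tag{3}$$
The sign of $P$ is chosen to agree with $u=-Kx$.

**Definition 1.** A gain is *certified* if it equals $PW_1^{-1}$ at a feasible point of (3). A plant is *feasible* if it has a certified gain. Its *sparsity limit* $\nu$ is the least value of $\|K\|_0$ over certified gains.

**Lemma 1.** *A gain $K$ is certified if and only if there is a diagonal $W_1\succ0$ such that, with $P=KW_1$,*
$$B_{2,i}P-A_iW_1\ \text{ is accretive for } i=1,\dots,M. \tag{4}$$

*Proof.* Necessity follows from $B_1B_1^\top\succ0$. Conversely, multiply $(W_1,P)$ by a large positive number and set $W_3=PW_1^{-1}P^\top$. ∎

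**Remark 1.** By Lemma 1, $\nu$ does not depend on $B_1$, $C$ or $D$. The relaxations in [1] all have the feasible set of (3), so their solutions have at least $\nu$ links. If $W^\circ$ is feasible with $\nu$ links and $\gamma>\langle R,W^\circ\rangle$, then every minimizer of (3) has exactly $\nu$ links.

The following variant of Heymann's argument [8] shows what is possible without the certificate.

**Proposition 1.** *Every known stabilizable plant has a stabilizing gain with at most $2n-1$ links.*

*Proof.* The case $B_2=0$ is trivial. Otherwise fix a nonzero column $b$ of $B_2$ and start from $K=0$. Put $\hat A=A-B_2K$, and let $\mathcal V$ be the reachable subspace of $(\hat A,b)$, of dimension $r$.

Suppose that a column $b'$ of $B_2$ lies outside $\mathcal V$. Choose $g$ with $g^\top\hat A^lb=0$ for $l<r-1$ and $g^\top\hat A^{r-1}b=1$. Adding $\tau b'g^\top$ to $\hat A$ leaves $b,\dots,\hat A^{r-1}b$ unchanged and adds $\tau b'$ to $\hat A^rb$. Hence the exterior product $b\wedge\hat Ab\wedge\dots\wedge\hat A^rb$ has nonzero derivative in the direction $b'g^\top$. By linearity, the same is true in some direction $b'e_j^\top$. Changing one entry of $K$ therefore increases $r$.

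After at most $n-1$ such steps, $\mathcal V$ contains all columns of $B_2$ and so equals the reachable subspace of $(\hat A,B_2)$. Then $(\hat A,b)$ is stabilizable, and it remains to change one row of $K$. ∎

## 3 Upper Bound on the Sparsity Limit

With $y=B_2^\top x$, the link $(i,j)$ contributes the product $y_ix_j$ to the quadratic form in (4). We first find a positive definite combination of few such products.

**Lemma 2.** *Let $x_1,\dots,x_m$ and $y_1,\dots,y_m$ be two bases of linear forms on an $m$-dimensional real space. There is a matrix $P$ with*
$$\|P\|_0\le \frac{m(m-1)}2+1$$
*such that $\sum_{i,j}P_{ij}y_ix_j$ is positive definite. It can be chosen with exactly one nonzero entry in its last column.*

*Proof.* We use induction on $m$. For $m=1$, take one of $\pm y_1x_1$. Let $m\ge2$, and let $e_1,\dots,e_m$ be the basis dual to $x_1,\dots,x_m$. We may renumber the $y_i$ and the forms $x_1,\dots,x_{m-1}$.

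In both cases below we arrange that $y_1(e_1)\neq0$. Then $x_2,\dots,x_m$ and $y_2,\dots,y_m$ restrict to bases on $\ker y_1$. The induction hypothesis gives a form
$$q=\sum_{i,j\ge2}P_{ij}y_ix_j$$
that is positive definite on $\ker y_1$ and has a single nonzero coefficient $P_{lm}$ in the last column. It suffices to complete $q$ using only the $m-1$ products $y_1x_1,\dots,y_1x_{m-1}$.

*Case 1: some $y_i(e_m)$ is zero.* Renumber so that $y_1(e_m)=0$ and $y_1(e_1)\ne0$. Then $y_1$ is a combination of $x_1,\dots,x_{m-1}$, so $y_1^2$ uses only the permitted products. By Finsler's lemma, $q+\rho y_1^2$ is positive definite for large $\rho$.

*Case 2: no $y_i(e_m)$ is zero.* Some $y_i(e_1)$ is nonzero, so there is a number $\tau$ of least modulus for which some $y_i$ vanishes at $v=e_m+\tau e_1$. Renumber so that $y_1(v)=0$. Then $y_1(e_1)\ne0$, and the minimality of $|\tau|$ gives $y_i(v)y_i(e_m)\ge0$ for all $i$. Since $q(v)=P_{lm}y_l(v)>0$, it follows that
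$$q(e_m)=P_{lm}y_l(e_m)>0 .$$

Write an arbitrary vector as $a=a'+\theta(a)e_m$, where $a'\in\ker y_1$ and $\theta=y_1/y_1(e_m)$. Then
$$q(a)=q(a')+\theta(a)\ell(a)+\theta(a)^2q(e_m)$$
for a linear form $\ell$ with $\ell(e_m)=0$. Thus $\theta\ell$ uses only the permitted products, and $q-\theta\ell$ is positive definite. ∎

**Theorem 1.** *Every feasible plant with known input matrix satisfies $\nu\le N(n,\min\{m,n\})$.*

*Proof.* If $B_2=0$, then $\nu=0$. Otherwise keep a maximal independent set of columns of $B_2$ and leave the other inputs unused. This preserves $\ker B_2^\top$. Since $N(n,r)$ is nondecreasing for $r\le n$, we may assume that $B_2$ has rank $m$. After permuting the states,
$$B_2=EH,\qquad E=\begin{bmatrix}I_m\\G^\top\end{bmatrix}, \tag{5}$$
with $H$ invertible and $G\in\mathbb R^{m\times(n-m)}$.

Lemma 2, applied on $\mathbb R^m$ with $y=H^\top x$, gives $P_a$ such that $HP_a$ is accretive and $\|P_a\|_0\le m(m-1)/2+1$. The matrix $P_*=[P_a,\ P_aG]$ has at most $N(n,m)$ nonzero entries. The form
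$$x^\top B_2P_*x=(E^\top x)^\top HP_a(E^\top x)$$
is positive semidefinite with null space $\ker B_2^\top$.

Take $W_1$ from any feasible point. By (4), each form $-x^\top A_iW_1x$ is positive definite on $\ker B_2^\top$. By Finsler's lemma, $(W_1,\rho P_*)$ satisfies (4) for large $\rho$. ∎

## 4 Matching Lower Bound

We choose an input matrix whose singular values are widely separated. Every certified gain must then be triangular in a pair of bases close to a pair fixed in advance. For a generic pair, no matrix with few nonzero entries has this property.

Throughout this section $k=n-m\geq0$. We split $x=(x_a,x_b)$ and $P=[P_a,P_b]$ after the first $m$ coordinates and columns.

### 4.1 Graded Input Matrices

For invertible $\Phi,\Psi\in\mathbb R^{m\times m}$ and $\varepsilon>0$, define
$$\Lambda_\varepsilon=\mathrm{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m),\qquad H_\varepsilon=\Phi^{-\top}\Lambda_\varepsilon^{-2}\Psi^{-1}.$$
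The next lemma places no restriction on the condition numbers of the matrices $P_t$.

**Lemma 3.** *Let $\varepsilon_t\downarrow0$, and let $P_t\in\mathbb R^{m\times m}$ be such that $H_{\varepsilon_t}P_t$ is accretive. Along a subsequence, there are invertible $\Phi_t\to\Phi$ and $\Psi_t\to\Psi$ for which $\Psi_t^{-1}P_t\Phi_t$ is upper triangular.*

*Proof.* Write $\Lambda_t=\Lambda_{\varepsilon_t}$. The matrix
$$X_t=(\Phi\Lambda_t)^\top H_{\varepsilon_t}P_t(\Phi\Lambda_t)=\Lambda_t^{-1}\Psi^{-1}P_t\Phi\Lambda_t$$
is accretive. Take a singular value decomposition $X_t=U_t\Sigma_tV_t^\top$, with singular values $\sigma_{i,t}$ and singular vectors $u_{i,t},v_{i,t}$. Pass to a subsequence on which $U_t\to U$, $V_t\to V$, and every ratio $\sigma_{j,t}/\sigma_{i,t}$ converges in $[0,\infty]$. Since $V$ is invertible, we can renumber the singular triples so that all leading principal minors of $V$ are nonzero.

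Put $i$ and $j$ in the same *cluster* if the limit of their ratio is finite and positive. Let $\mathcal A$ be the algebra of matrices whose $(i,j)$ entry vanishes whenever $i$ and $j$ are in different clusters. By (1),
$$\big|\sigma_{i,t}\langle u_{i,t},v_{j,t}\rangle+\sigma_{j,t}\langle u_{j,t},v_{i,t}\rangle\big|\le2\sqrt{\sigma_{i,t}\sigma_{j,t}} .$$
If $\sigma_{j,t}/\sigma_{i,t}\to0$, division by $\sigma_{i,t}$ gives $(V^\top U)_{ji}=0$. Thus $V^\top U$ is block triangular when the clusters are ordered by scale. An orthogonal block triangular matrix is block diagonal, so $V^\top U\in\mathcal A$.

Choose one representative index in each cluster. Let $S_t$ be the diagonal matrix whose $i$th entry is the singular value of the representative of $i$. Then $S_t$ commutes with $\mathcal A$, and $\Sigma_tS_t^{-1}$ converges to a positive diagonal matrix $\bar\Sigma$. Hence $U\bar\Sigma=VQ$ for an invertible $Q\in\mathcal A$. For $Z\in\mathcal A$ we have
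$$X_tF_t=F_t'S_t,\qquad F_t=V_tZ\to VZ,\qquad F_t'=U_t\Sigma_tS_t^{-1}Z\to VQZ .$$

The leading principal minors of $VZ$ are nonzero at $Z=I$, and those of $VQZ$ are nonzero at $Z=Q^{-1}\in\mathcal A$. They are polynomials on the vector space $\mathcal A$, so some $Z\in\mathcal A$ makes all of them nonzero. Fix this $Z$.

For large $t$, the matrices $F_t$ and $F'_t$ have LU factorizations whose unit lower triangular factors $L_t$ and $L_t'$ converge. The identity $X_tF_t=F_t'S_t$ shows that $(L_t')^{-1}X_tL_t$ is upper triangular. Set
$$\Phi_t=\Phi\Lambda_tL_t\Lambda_t^{-1},\qquad \Psi_t=\Psi\Lambda_tL_t'\Lambda_t^{-1}.$$
Conjugation by $\Lambda_t$ multiplies the $(i,j)$ entry by $\varepsilon_t^{\,i-j}$, so $\Phi_t\to\Phi$ and $\Psi_t\to\Psi$. Finally,
$$\Psi_t^{-1}P_t\Phi_t=\Lambda_t(L_t')^{-1}X_tL_t\Lambda_t^{-1}$$
is upper triangular. ∎

**Lemma 4.** *There are nonzero polynomials $p(\Phi,\Psi,G)$ and $p'(\Phi,\Psi,G,\Gamma)$, where $G,\Gamma\in\mathbb R^{m\times k}$, with the following property. Suppose that $\Phi,\Psi,P_a$ are invertible and $\Psi^{-1}P_a\Phi$ is upper triangular.*

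1. *If $P_b=P_aG$ and $\|P\|_0\le N(n,m)-1$, then $p(\Phi,\Psi,G)=0$.*
2. *If $P_b=P_aG+\Gamma$ and $\|P\|_0\le N(n,m)-2$, then $p'(\Phi,\Psi,G,\Gamma)=0$.*

*Proof.* There are finitely many supports for $P$, so it suffices to treat one and multiply the resulting polynomials. We have $\Psi=P_a\Phi T$ with $T$ invertible and upper triangular.

In part 1, rescale $P$ so that $T_{11}=1$. The $2m^2+mk$ entries of
$$(\Phi,\Psi,G)=(\Phi,\ P_a\Phi T,\ P_a^{-1}P_b)$$
are rational functions of the free entries of $(P,\Phi,T)$. The number of these variables is at most
$$(N(n,m)-1)+m^2+\frac{m(m+1)}2-1=2m^2+mk-1 .$$
Rational functions that outnumber their variables are algebraically dependent, which gives $p$.

In part 2, the $2m^2+2mk$ entries of $(\Phi,\ P_a\Phi T,\ G,\ P_b-P_aG)$ are polynomials in $(P,\Phi,T,G)$. The number of variables is at most
$$(N(n,m)-2)+m^2+\frac{m(m+1)}2+mk=2m^2+2mk-1 ,$$
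which gives $p'$. ∎

### 4.2 Extremal Plants

**Theorem 2.** *Let $1\le m\le n$.*

1. *If $m=n$, there is a known feasible plant with $A=0$ and $\nu=n(n-1)/2+1$.*
2. *If $m<n$, there is a feasible plant with known input matrix and $\nu=N(n,m)$.*
3. *If $m<n$, there is a known feasible plant with $\nu\ge N(n,m)-1$.*

*In particular, the largest sparsity limit among known feasible plants with $n$ states and any number of inputs is exactly $n(n-1)/2+1$.*

*Proof.* Fix $(\Phi,\Psi,G,\Gamma)$ such that $p$ and $p'$ are nonzero there, $\Phi$ and $\Psi$ are invertible, and $G$ has no zero entry. Let $B_2=EH_\varepsilon$, with $E$ as in (5), and write
$$\xi=E^\top x=x_a+Gx_b .$$
We show that each construction works for all sufficiently small $\varepsilon$. Implied constants do not depend on $\varepsilon$, $W_1$ or $P$. The upper bounds come from Theorem 1.

*Part 1.* Here $B_2=H_\varepsilon$, and $P=H_\varepsilon^{-1}$ shows feasibility. Suppose that $\nu\le N(n,n)-1$ along a sequence $\varepsilon_t\downarrow0$. Lemmas 3 and 4 give $p(\Phi_t,\Psi_t)=0$ along a subsequence with $(\Phi_t,\Psi_t)\to(\Phi,\Psi)$. This contradicts $p(\Phi,\Psi)\ne0$.

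*Part 2.* Take one vertex for each ordered pair $i\ne j$ in $\{1,\dots,n\}$:
$$A^{(ij)}=EE^\top-\varepsilon I+e_ie_j^\top-e_je_i^\top . \tag{6}$$
The pair $W_1=I$, $P=H_\varepsilon^{-1}E^\top$ satisfies (4), so the plant is feasible.

Let $(W_1,P)$ be any solution of (4), scaled so that the largest diagonal entry $w_i$ of $W_1$ is $1$. Since $G$ has no zero row, we can fix a unit vector $h\in\ker E^\top$ with no zero coordinate. Testing (4) on $h$ gives
$$h_ih_j(w_j-w_i)<\varepsilon\,h^\top W_1h\le\varepsilon\qquad(i\ne j).$$
Hence $W_1=I+O(\varepsilon)$. Averaging (4) over the vertices $A^{(12)}$ and $A^{(21)}$ now yields
$$\xi^\top H_\varepsilon Px\ \ge\ \|\xi\|^2-O(\varepsilon)\|x\|^2 . \tag{7}$$

Taking $x_b=0$ in (7) shows that $H_\varepsilon P_a$ is accretive. Put $G'=P_a^{-1}P_b$. For $x=(-G'x_b,x_b)$ we have $Px=0$ and $\xi=(G-G')x_b$. Thus (7) gives $\|G-G'\|\le O(\sqrt\varepsilon)(1+\|G'\|)$. In summary,
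$$H_\varepsilon P_a\text{ is accretive},\qquad P_b=P_aG',\qquad G'=G+O(\sqrt\varepsilon). \tag{8}$$

If $\nu\le N(n,m)-1$ along a sequence $\varepsilon_t\downarrow0$, Lemmas 3 and 4 produce zeros of $p$ converging to $(\Phi,\Psi,G)$. This is a contradiction.

*Part 3.* Let $\Omega\in\mathbb R^{k\times k}$ be skew-symmetric with all entries above the diagonal equal to $1$. Define $A$ by
$$Ax=B_2\Gamma x_b+\big(0,\ (\Omega-\varepsilon I)x_b\big).$$
Let $W_b$ be the trailing $k\times k$ block of $W_1$, and put
$$X=H_\varepsilon P_a,\qquad Y=P_b-P_aG-\Gamma W_b .$$
In the coordinates $(\xi,x_b)$, the quadratic form in (4) is
$$\xi^\top X\xi+\xi^\top H_\varepsilon Yx_b+x_b^\top(\varepsilon I-\Omega)W_bx_b . \tag{9}$$
We can choose $(W_1,P)$ so that $W_1=I$, $X=I$ and $Y=0$, so the plant is feasible.

Consider any solution, scaled so that $\|W_b\|=1$. Both $X$ and $(\varepsilon I-\Omega)W_b$ are accretive. Applying (1) to the second matrix shows that the diagonal entries of $W_b$ differ by at most $2\varepsilon$. Its symmetric part is positive definite with trace at most $k\varepsilon$, so the last term of (9) is at most $k\varepsilon\|x_b\|^2$. Positivity of (9) then implies
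$$(\xi^\top H_\varepsilon Yx_b)^2\le4k\varepsilon\,(\xi^\top X\xi)\|x_b\|^2\le k\varepsilon\,\|(I+X)^\top\xi\|^2\|x_b\|^2 .$$

Therefore $\Delta=(I+X)^{-1}H_\varepsilon Y$ has norm at most $\sqrt{k\varepsilon}$. Since $Y=P_a\Delta+H_\varepsilon^{-1}\Delta$, we obtain
$$P_b=P_a(G+\Delta)+\big(\Gamma W_b+H_\varepsilon^{-1}\Delta\big).$$
The matrix $H_\varepsilon^{-1}=\Psi\Lambda_\varepsilon^2\Phi^\top$ is bounded, so the two expressions in parentheses tend to $G$ and $\Gamma$. If $\nu\le N(n,m)-2$ along a sequence $\varepsilon_t\downarrow0$, Lemmas 3 and 4 produce zeros of $p'$ converging to $(\Phi,\Psi,G,\Gamma)$. This is a contradiction. ∎

The hypothesis of a known input matrix cannot be removed from Theorem 1.

**Proposition 2.** *For all $m\le n$ there is a feasible plant satisfying Assumption 2 with $\nu=mn$. If $m=n$, two vertices suffice.*

*Proof.* Choose invertible $\Phi,\Psi$ and a matrix $G$ such that all entries of $\Phi^{-1}$, $\Psi$ and $G$ are positive. Use the two input matrices $EH_\varepsilon$ and $EH_{1/\varepsilon}$. Pair each with every matrix (6) if $m<n$, and with $A=0$ if $m=n$. The choice $W_1=I$, $P=\rho\Psi\Phi^{-1}E^\top$ satisfies (4) for large $\rho$.

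For any solution of (4), the derivation of (8) applies to both input matrices. Hence, with $Y=\Psi^{-1}P_a\Phi$, both $\Lambda_\varepsilon^{-1}Y\Lambda_\varepsilon$ and $\Lambda_\varepsilon Y\Lambda_\varepsilon^{-1}$ are accretive. Let $i\ne j$ with $|Y_{ij}|\ge|Y_{ji}|$, and put $\tau=\varepsilon^{|i-j|}$. Applying (1) to the matrix in which $Y_{ij}$ is multiplied by $\tau^{-1}$ gives
$$(\tau^{-1}-\tau)|Y_{ij}|\le2\sqrt{Y_{ii}Y_{jj}}\le\operatorname{Tr}Y .$$
Thus $Y/\operatorname{Tr}Y$ is within $O(\varepsilon)$ of a nonnegative diagonal matrix of trace one. For small $\varepsilon$, every entry of $P=\Psi Y\Phi^{-1}[I,\ G']$ is therefore positive. ∎

## 5 Sparsity Limit of Random Plants

The plants of Section 4 are ill-conditioned. We now show that quadratic growth is also typical. The proof bounds a high power of a polynomial by its values at a few interpolation points. This device is classical; see [14, 15].

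We use the following concentration inequality [16, Theorem 5.17]. Let $U$ be uniformly distributed on one of the two components of the orthogonal group $O(n)$, and let $\varphi$ be $L$-Lipschitz in the Frobenius norm. Then, for $t>0$,
$$\mathbb P\{\varphi(U)\ge\mathbb E\varphi(U)+t\}\le\exp\Big(-\frac{(n-2)t^2}{24L^2}\Big). \tag{10}$$

**Lemma 5.** *Let $n\ge3$, let $\mathcal L\subset\mathbb R^{n\times n}$ be a subspace of dimension at most $s$, and let $U$ be Haar distributed on $O(n)$. Then*
$$\mathbb P\{UX\text{ is accretive for some }X\in\mathcal L\}\le2\binom{n^2+s}{s}\exp\Big(-\frac{n(n-2)}{60000}\Big).$$

*Proof.* Define
$$\mathcal L_*=\Big\{X\in\mathcal L:\operatorname{Tr}(I+X^\top X)^{-1}=\frac n2\Big\},\qquad f_U(X)=\frac{\det(I+UX)}{\det(I+X^\top X)^{1/2}} .$$
Every invertible $X\in\mathcal L$ has a positive multiple in $\mathcal L_*$, so we may assume that $\mathcal L_*$ is nonempty. The matrix $(I+UX)^\top(I+UX)$ is always at most $2(I+X^\top X)$. It is at least $I+X^\top X$ when $UX$ is accretive. Hence $f_U$ is bounded, and the event in question implies $\sup_{\mathcal L_*}|f_U|\ge1$.

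*Step 1: reduction to finitely many matrices.* Each power $f_U^n$ is a fixed weight times a polynomial of degree at most $n^2$ on $\mathcal L$. As $U$ varies, these functions span a space of bounded functions on $\mathcal L_*$ of dimension $d\le\binom{n^2+s}{s}$.

Take a basis $g_1,\dots,g_d$ of this space. Choose $X_1,\dots,X_d\in\mathcal L_*$ at which $|\det(g_i(X_j))|$ is at least half its supremum. These points do not depend on $U$. By Cramer's rule, the Lagrange interpolation functions for these points are bounded by $2$. Thus
$$\sup_{\mathcal L_*}|f_U|^n\le2d\max_j|f_U(X_j)|^n .$$
We may assume $\log(2d)\le n^2/32$, since otherwise the asserted bound exceeds one. The event then implies
$$\log f_U(X_j)^2\ge-\frac n{16}\quad\text{for some }j. \tag{11}$$

*Step 2: one matrix.* Fix $X\in\mathcal L_*$, and let $\Sigma$ be its diagonal matrix of singular values. Put $\Sigma_c=(I+\Sigma^2)^{-1/2}$ and $\Sigma_s=\Sigma\Sigma_c$, so that $\operatorname{Tr}\Sigma_c^2=\operatorname{Tr}\Sigma_s^2=n/2$. By invariance of Haar measure, $f_U(X)^2$ has the law of
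$$\det(\Sigma_c+U\Sigma_s)^2=\det(I+Y),\qquad Y=\Sigma_cU\Sigma_s+\Sigma_sU^\top\Sigma_c .$$

The matrices $I\pm Y$ are the Gram matrices of $\Sigma_c\pm U\Sigma_s$, so $\|Y\|\le1$. Since $\log(1+y)\le y-y^2/4$ on $[-1,1]$,
$$\log\det(I+Y)\le\varphi(U):=\operatorname{Tr}Y-\tfrac14\|Y\|_F^2 .$$
The map $U\mapsto Y$ is $2$-Lipschitz and $\|Y\|_F\le\sqrt n$, so $\varphi$ is $3\sqrt n$-Lipschitz.

On either component of $O(n)$, the entries of $U$ are centered and uncorrelated with variance $1/n$. Therefore $\mathbb E\operatorname{Tr}Y=0$ and
$$\mathbb E\|Y\|_F^2=\frac2n\operatorname{Tr}\Sigma_c^2\operatorname{Tr}\Sigma_s^2+\frac2n\operatorname{Tr}(\Sigma_c^2\Sigma_s^2)\ge\frac n2 .$$
Hence $\mathbb E\varphi\le-n/8$. By (10) with $t=n/16$, each of the $d$ events in (11) has probability at most $\exp(-n(n-2)/55296)$. A union bound completes the proof. ∎

From now on $c=10^{-7}$. This constant has not been optimized.

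**Theorem 3.** *Let $n\ge3$ and $m\le n$. Suppose that $(A,B_2)$ has the same law as $(UA,UB_2)$ for every orthogonal $U$, as it does when all entries are independent standard Gaussians. With probability at least $1-2e^{-cn^2}$, every pair $(W_1,P)$ for which $B_2P-AW_1$ is accretive satisfies*
$$\|W_1\|_0+\|P\|_0>cn^2 .$$
*Here $W_1$ need not be diagonal. In particular, every certified gain has more than $cn^2-n$ links.*

*Proof.* Replace the plant by $(UA,UB_2)$ with an independent Haar matrix $U$, and condition on $(A,B_2)$. Let $s=\lfloor cn^2\rfloor$. There are at most $\binom{2n^2}{s}$ ways to choose $s$ positions in $(W_1,P)$. For each choice, the matrices $B_2P-AW_1$ form a subspace of dimension at most $s$. By Lemma 5, the probability of failure is at most
$$2\binom{2n^2}{s}^2e^{-n(n-2)/60000}\le2\exp\Big(2cn^2\log\frac{2e}c-\frac{n^2}{180000}\Big)\le2e^{-cn^2}.\qquad∎$$

**Remark 2.** A Gaussian plant with $m=n$ is feasible almost surely, so its sparsity limit has order $n^2$. Theorem 3 also covers the block-diagonal certificates of [2–5]. With blocks of size at most $b$, the matrix $P$ has more than $cn^2-bn$ nonzero entries, even if the blocks are chosen after seeing the plant.

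## 6 Connection between Certified Feedback and Optimal Distributed Controller

The lower bounds hold even for plants that need almost no communication for optimal performance. The first result combines Theorem 2 with an inverse-optimality construction of the kind studied in [10].

**Proposition 3.** *For every $n$ there is a known plant with $m=n$ and $C^\top C\succ0$ for which one diagonal gain solves (2) for every $\gamma\ge0$, while $\nu=n(n-1)/2+1$.*

*Proof.* Take $A=0$ and $B_2$ from Theorem 2. Permute the inputs so that the leading principal minors of $B_2$ are nonzero. For such a matrix, the Fisher–Fuller theorem [9] gives a real diagonal $K$ such that $B_2K$ has distinct positive eigenvalues.

Write $B_2K=S\Lambda S^{-1}$ with $\Lambda$ positive diagonal. Put
$$Y=(SS^\top)^{-1},\qquad Q=YB_2K=S^{-\top}\Lambda S^{-1}\succ0 .$$
Choose $B_1=I$ and an output with $C^\top D=0$, $C^\top C=Q$ and $D^\top D=K^{-1}QK^{-1}$. Then
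$$D^\top DK=B_2^\top Y,\qquad K^\top D^\top DK=C^\top C .$$
Thus $Y$ is the stabilizing solution of the Riccati equation, and $K$ minimizes $J$. Since $A=0$, every stabilizing gain is invertible and has at least $n$ links. Hence $K$ minimizes both terms of (2). ∎

A gap of the same order occurs with bounded data and identity weights.

**Theorem 4.** *Let $n=2m$ with $m\ge3$. Take $B_1=I$, $C^\top C=I$, $D^\top D=I$, $C^\top D=0$ and*
$$A=\begin{bmatrix}-I&-\tfrac12U^\top\\2U&0\end{bmatrix},\qquad B_2=\begin{bmatrix}I\\-U\end{bmatrix},\qquad U\in O(m).$$

1. *For every $U$, the plant is feasible. Its centralized LQ-optimal gain is $K=[I,\ 0]$, with cost $3m$.*
2. *For Haar distributed $U$, we have $\nu>cm^2$ with probability at least $1-2e^{-cm^2}$.*

*On this event, the optimal value of (3) is at least $c\gamma m/(3+\gamma)$ times that of (2).*

*Proof.* The matrix
$$Y=\begin{bmatrix}2I&U^\top\\U&I\end{bmatrix}\succ0$$
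satisfies $B_2^\top Y=[I,\ 0]$ and $A^\top Y+YA=\mathrm{diag}(0,-I)$. Hence
$$A^\top Y+YA-YB_2B_2^\top Y+I=0 .$$
The optimal gain is therefore $[I,\ 0]$, and its cost is $\operatorname{Tr}Y=3m$.

The kernel of $B_2^\top$ consists of the vectors $x=(v,Uv)$. For $W_1=\mathrm{diag}(I,4I)$, they satisfy $x^\top AW_1x=-\|v\|^2$. By Finsler's lemma, $P=\rho B_2^\top$ satisfies (4) for large $\rho$.

For any diagonal $W_1$, the trailing $m\times m$ block of $B_2P-AW_1$ is $-UP_b$. This block must be accretive. Theorem 3, applied to the $m$-state plant $(0,-U)$ with zero Lyapunov matrix, gives $\|P_b\|_0>cm^2$ with the stated probability. The value of (3) is then at least $\gamma cm^2$, and that of (2) is at most $(3+\gamma)m$. ∎

## 7 Numerical Examples

The following computations are exact.

**Example 1.** Let $n=m=3$, $A=0$ and
$$B_2=\begin{bmatrix}4&3&0\\3&4&3\\0&3&4\end{bmatrix}.$$
The three-link gain $K=\mathrm{diag}(4,-1,4)$ is stabilizing, since the closed-loop characteristic polynomial is $\lambda^3+28\lambda^2+200\lambda+128$.

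No gain with at most three links is certified. Such a $P$ would be invertible and hence a scaled permutation matrix. Its nonzero entries would be positive, because $B_2P$ must have a positive diagonal. All $2\times2$ minors of $B_2$ are positive, so any inversion in the permutation gives a negative principal minor of $B_2P$. The identity permutation fails because $\det B_2=-8$.

Four links suffice. A choice following Lemma 2 is
$$P=\begin{bmatrix}4&3&0\\0&0&2\\0&1&0\end{bmatrix},\qquad B_2P+P^\top B_2^\top=\begin{bmatrix}32&24&6\\24&24&12\\6&12&12\end{bmatrix}.$$
The leading principal minors of the last matrix are $32$, $192$ and $288$. Thus $\nu=4=N(3,3)$.

**Example 2.** The first two examples of [1] have sizes $(n,m)=(3,2)$ and $(5,2)$, and the reported gains have $3$ and $6$ links. For these sizes, the worst cases with a known input matrix are $4$ and $8$ links. For $n=m=100$, Proposition 3 gives a plant whose LQ-optimal gain has $100$ links, while every certified gain has at least $4951$.

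## 8 Conclusion

This paper has determined the worst-case sparsity limit of the diagonal parameterization of sparse-feedback LQ control. It is $mn-m(m+1)/2+1$ when the input matrix is known and $mn$ when it is uncertain. Quadratic growth also occurs for Gaussian plants and for plants whose optimal controller is decentralized. Because these bounds concern the feasible set, no choice of penalty or algorithm can avoid them.

Two points remain open. For completely known plants with a prescribed $m<n$, the worst case is determined here only to within one link. The sharp constant for Gaussian plants is also unknown.
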